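# Feasible delivery routes at sub-polylogarithmic speed under nested or slightly relaxed time windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a feasible route for the Delivery Man Problem with Time Windows is NP-hard. This paper asks how much faster the vehicle must be for the search to become tractable. We consider feasible instances with $n$ customers, symmetric metric travel times and integer data bounded by $H$. A randomized polynomial-time algorithm finds a route when the speed is multiplied by $(\log nH)^{o(1)}$, which is less than any fixed power of the logarithm. Nested windows are met exactly. Arbitrary windows are met up to any fixed fraction of their own length. The natural linear relaxation of the underlying covering problem has a nearly logarithmic gap, so the algorithm has to go beyond it. With asymmetric travel times, speed $n^{1-\delta}$ is insufficient unless P = NP. The results concern feasibility and do not bound the cumulative objective.

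*Keywords:* Delivery Man Problem; Traveling Salesman Problem; Time windows; Speed augmentation; Approximation algorithms

## 1. Introduction

In the *Delivery Man Problem with Time Windows* (DMPTW), a vehicle leaves a depot $0$ and serves customers $1,\dots,n$. Travel from $i$ to $j$ takes time $c_{ij}$, waiting is allowed, and service at node $i$ must begin in $[e_i,l_i]$. The objective is the sum of the customers' travel durations. We say that a route is *feasible at speed $s$* if it respects the windows once all travel times are divided by $s$. The windows are *nested* if any two customer windows either have disjoint interiors or are ordered by inclusion. Booking by the hour, the day or the week gives nested windows.

Even finding a feasible route is NP-hard [2], and it remains so on a line [3]. For this reason Heilporn, Cordeau and Laporte [1] confine their polyhedral study to open windows. With closed windows, their heuristic searches for a first solution by random backtracking, with no guarantee.

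Frederickson and Wittman [4] proposed to measure the difficulty by the extra speed that an algorithm needs. They obtained constant factors when the window lengths lie in a bounded range. Gao et al. [5] also allowed each window to be missed by a fraction of its length. For unrestricted lengths in a general metric, we know of no earlier guarantee better than logarithmic in either model. A logarithmic guarantee follows from independent rounding of the relaxation in Section 2.

Two related problems admit better bounds. Bosman and Olver [6] gave an $O(\log\log n)$-approximation for inventory routing by sampling a few fractional paths and repairing the remainder, an idea that we reuse. Gørtz et al. [7] gave a constant factor for vehicles with different speeds and a common depot. Time windows combine the difficulties of both problems, since they split the day into periods of very different lengths that start at different places.

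The aim of this paper is to prove the following result.

**Theorem 1.** *Consider DMPTW instances that are feasible at speed 1, whose travel times are symmetric and satisfy the triangle inequality, and whose data are integers in $[0,H]$. Let $\lambda=\Theta(\log\log nH)$. A randomized polynomial-time algorithm finds, with probability at least $1/2$, a route at speed*
$$2^{O(\sqrt{\lambda\log\lambda})}=(\log nH)^{o(1)}$$
*with the following property.*

*(a) If the windows are nested, the route meets all of them.*

*(b) For arbitrary windows and any fixed $\varepsilon>0$, it serves each customer $i$ in $[e_i-\varepsilon(l_i-e_i),\,l_i+\varepsilon(l_i-e_i)]$.*

For $H\le 2^{\mathrm{polylog}\,n}$, this speed is $(\log n)^{o(1)}$.

Section 2 turns the problem into a covering problem. Section 3 builds a strengthened fractional solution, and Section 4 rounds it. Section 5 treats asymmetric travel times, and conclusions follow in Section 6.

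## 2. A covering formulation

A *covering instance* consists of customers and *slots*. Slot $\sigma$ has a location $a_\sigma$, called its *anchor*, and a *size* $B_\sigma$. Customer $v$ has a set $J_v$ of slots, still called its window. A *solution of stretch $s$* gives each slot a walk from its anchor, of length at most $sB_\sigma$, so that each $v$ lies on the walk of a slot in $J_v$.

**Lemma 1.** *A feasible DMPTW instance yields, in polynomial time, a covering instance with $O(n\log H)$ slots and a solution of stretch $1/2$. Any solution of stretch $s\ge1$ gives a route feasible at speed $O(s)$. Nested time windows give laminar sets $J_v$.*

**Proof.** We may start at time $e_0$. Shift this time to $0$, discard negative times, and treat the depot as a customer with window $[0,0]$. The function
$$\varphi(t)=\min_i\max\{|t-e_i|,|t-l_i|\}$$
is 1-Lipschitz. Start from $[0,2^h]$ with $2^h>H$, and bisect an interval $I$ with left end $t_I$ as long as $|I|>\max\{1,\varphi(t_I)\}/8$.

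The final intervals are the slots. They satisfy $\varphi(t_I)<17|I|$. Thus there are $O(n)$ of each length, and neighbouring slots have comparable lengths. The anchor of $I$ is a customer attaining $\varphi(t_I)$, and the size of $I$ is a large constant times $|I|$.

If $e_v=l_v$, then a slot begins at $e_v$. By feasibility its anchor is at distance zero from $v$, so we omit $v$. Otherwise, let $J_v$ consist of the slots contained in $[e_v,l_v]$. Every slot meeting this window has length at most $(l_v-e_v)/7$. Hence the slot in which a fixed feasible route serves $v$, or one of its neighbours, belongs to $J_v$. Assign $v$ to that slot.

The fixed route visits the anchor of $I$, the next anchor and all customers assigned to $I$ within a period of length $O(|I|)$. This gives the solution of stretch $1/2$. It also shows that consecutive anchors are at distance $O(|I|)$. Conversely, at speed $O(s)$ the vehicle can perform the walk of $I$ and reach the next anchor during $I$. □

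**Lemma 2.** *For fixed $\varepsilon>0$, the windows can be enlarged, each by at most $\varepsilon$ times its length on either side, so that they form $O(1)$ nested families. The data become integral after multiplication by a constant.*

The proof is in the Appendix. The families can be covered separately on the same slots, and their walks concatenated. Theorem 1 therefore reduces to the next statement.

**Theorem 2.** *Suppose that a covering instance from Lemma 1 has laminar windows. Then a solution of stretch $2^{O(\sqrt{\lambda\log\lambda})}$ can be found in randomized polynomial time.*

The natural relaxation gives each slot a distribution on paths and covers each customer fractionally. Its gap on covering instances is $\Omega(\log n/\log\log n)$. To see this, take a complete $D$-ary tree of depth $D$ whose edges at depth $i$ have length $D^{-2i}$. Put a customer with an unrestricted window at each leaf. At each inner node, anchor a slot just large enough to tour one child subtree. Touring each child with weight $1/D$ covers every leaf. At stretch $o(D)$, however, every slot misses a child, and following missed children leads to an unvisited leaf.

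### 2.1. Notation

Let $L=\lceil C\log nH\rceil$ for a sufficiently large constant $C$, and put
$$\lambda=\lceil\log_2L\rceil,\qquad K=100\lambda,\qquad W=L^{10}.$$
Let $\Lambda$ be the power of 4 in $[L^3,4L^3)$. The *scales* are $1,4,\dots,4^{L-1}$. After rescaling and rounding sizes up, all sizes are scales, and all sizes and nonzero distances are at least $\Lambda$. The largest scale exceeds $\Lambda$ times every size. We use freely that $L$ exceeds any fixed power of $K$.

An *item* $d=(v,r)$ is a customer $v$ together with a scale $r=r_d$, also called its *weight*. It inherits the location and window of $v$.

A *trip* of slot $\sigma$ is a sequence of stops of total length at most $B_\sigma$, and its size is $B_\sigma$. It is *rooted* if it starts at $a_\sigma$. For a scale $r\le B_\sigma$, the trip splits into $B_\sigma/r$ consecutive *$r$-segments* of length at most $r$.

A trip of $\sigma$ *serves* $(v,r)$ if $\sigma\in J_v$, $B_\sigma\ge r$, and some stop is within distance $70Kr$ of $v$. A *plan* gives nonnegative weights to trips. Its *load* is the largest total weight on a slot. It *covers* an item if the trips serving that item have total weight at least 1.

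A *$\rho$-net* of a set of customers is built by scanning them from the smallest window to the largest. We keep $v$ unless a kept $u$ has $J_u\subseteq J_v$ and $c(u,v)\le\rho$. Kept customers with intersecting windows are more than $\rho$ apart.

We use two standard tools. Rooted orienteering with prizes has a constant-factor approximation [8]. The multiplicative weights method [9,10] gives the following *price principle*. Consider a convex set of solutions with polynomially many nonnegative linear loads. Suppose that, for any positive prices, we can compute a solution whose price-weighted average load is at most $C$. Then we can compute a solution whose loads are all $O(C)$.

## 3. A strengthened relaxation

The gap above arises when small slots are left with a region that they cannot finish. We first detect where large slots must go. Elsewhere we forbid them.

### 3.1. Hard items

We declare some items *hard*, proceeding by increasing scale. Each hard item receives a list of customers, called its *probes*. A trip of $\sigma$ *hits* a probe $u$ of an item of scale $r$ if $\sigma\in J_u$, $B_\sigma\ge r$ and $u$ is a stop. Its *score* for the item is the fraction of the probes that it hits. Scores extend linearly to plans.

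Every item $(v,r)$ with $r\le\Lambda$ is hard and has the single probe $v$. For $R>\Lambda$, we test $(v,R)$ on the hard items $(u,r)$ with
$$r\le R/\Lambda,\qquad J_u\subseteq J_v,\qquad c(u,v)\le20KR.$$
The test uses rooted trips of size less than $R$. Maximizing a weighted sum of scores amounts to one orienteering problem per slot. Multiplicative weights therefore return one of two outcomes:

- a *local plan* of load $O(1)$ in which every tested item has score at least 2;
- a distribution $\nu$ on the tested items under which every such plan of load 1 has average score below $1/8$.

In the second case $(v,R)$ is hard. Form a $50KR$-net of the customers that are hard at scale $R$. For each net member, draw $20L$ items from its distribution $\nu$ and use their customers as probes. Every other hard item of scale $R$ copies the probes of the net member that eliminated it.

The probes of $(v,R)$ lie within $70KR$ of $v$ and have windows inside $J_v$. A trip with positive score therefore serves the item.

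**Lemma 3.** *With probability at least $0.9$, there is one rooted trip per slot such that every hard item has score at least $1/4$.*

**Proof.** Start from the solution of stretch $1/2$, and add detours by increasing scale. Consider a net member $(v,R)$. Call a tested item *touched* if a current trip of size at least $R$ hits one of its probes. An untouched item gets score at least $1/4$ from smaller slots. Thus the touched items have $\nu$-probability greater than $1/2$.

By Hoeffding's inequality, at least a quarter of the drawn items are touched, except with probability $e^{-2L}$. For each of these, extend the touching trip to the customer of the item. The slot lies in this customer's window, and the detour has length at most $140KR/\Lambda$.

A trip of size $B$ is extended only for net members within $21KR$ of its stops. Their windows share a slot, so there is at most one per $R$-segment. Over all scales, the added length is at most
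$$L\cdot(B/R)\cdot20L\cdot140KR/\Lambda\le B/2.$$
A union bound finishes the proof. □

Consequently, the same test applied to all hard items and all slots returns a plan. We call it the *global plan*.

### 3.2. Blending plans

The next lemma is a region-growing argument in the style of [11].

**Lemma 4.** *Let $g_j(y,d)\ge0$ be given for $0\le j\le K$, for $y$ in a finite set and $d$ in a set of items. Suppose that*
$$g_j(y,d)\le g_{j+1}(y,e)\quad\text{whenever }J_e\subseteq J_d\text{ and }c(d,e)\le U.$$
*Suppose also that all sums $G_j(d)=\sum_yg_j(y,d)$ lie in $[\kappa,2^{K-2}\kappa]$ for some $\kappa>0$. Then there are indices $1\le j(d)<K$ such that the weights $\mu_y(d)=g_{j(d)}(y,d)/G_{j(d)}(d)$ satisfy*
$$\sum_y\max_{d\in S}\mu_y(d)\le4K^2$$
*for every set $S$ of diameter at most $U$ whose windows share a slot.*

**Proof.** Choose $j(d)$ with $G_{j(d)+1}(d)\le2G_{j(d)}(d)$. The range of the sums guarantees that such an index exists. Split $S$ into at most $K^2$ classes according to $j=j(d)$ and $\lfloor\log_2G_j(d)\rfloor$. The windows in a class form a chain. If $e$ has the smallest one, then $\mu_y(d)\le2g_{j+1}(y,e)/G_j(e)$ throughout the class. These bounds sum over $y$ to at most 4. □

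When a plan $y$ comes with a set of customers, called its *core*, put
$$\delta_y(d)=\min\{c(d,v):v\text{ in the core of }y,\ J_d\subseteq J_v\}.$$
If $J_e\subseteq J_d$, then $\delta_y(e)\le\delta_y(d)+c(d,e)$.

**Corollary 1.** *Consider items of scale at most $R/\Lambda$ and plans of load at most $\beta$. Suppose that the plans use slots smaller than $R$, with stops within $R$ of the anchors, and that:*

- *each $y$ serves with weight at least $q$ every item with $\delta_y\le\rho+3KR$;*
- *each item has $\delta_y\le\rho$ for some $y$, and $\delta_y\le\rho+3KR$ for at most $2^{K-2}$ plans.*

*Then the same trips support a plan of load $4K^2\beta$ that serves every item with weight at least $q$.*

**Proof.** Apply Lemma 4 with $U=3R$, taking $g_j(y,d)$ to be the indicator of $\delta_y(d)\le\rho+3jR$. Let $S_\sigma$ be the set of items that $\sigma$ serves in some plan. Its diameter is at most $U$. Give $\sigma$ the trips of each $y$, multiplied by $\max_{d\in S_\sigma}\mu_y(d)$. □

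### 3.3. Guides

We now give each customer $v$ a scale $T_v$, called its *top*, and a plan $y_v$, called its *guide*. A guide $y$ has a top $T(y)$, and its core consists of the customers that it guides.

The *$R$-traffic* of $y$ within distance $\rho$ of $v$ is the total weight of the $R$-segments that have a stop within $\rho$ of $v$. Only trips of size at least $R$ whose slot lies in $J_v$ are counted.

**Proposition 1.** *We can compute tops $T_v>\Lambda$ and at most $L^2$ guides, with rooted trips and load $O(K^2)$, such that $T(y_v)=T_v$ and the following hold.*

*(a) A guide $y$ uses only slots smaller than $T(y)$. It covers every hard item $d$ with $r_d\le T(y)/\Lambda$ and $\delta_y(d)\le4KT(y)$.*

*(b) If $r\le T_v/\Lambda$ and $(v,r)$ is not hard, then the $r$-traffic of $y_v$ within $50Kr$ of $v$ is at least $L^4W$.*

**Proof.** Initially, every top is the largest scale and every guide is the global plan. Process the smaller scales $R>\Lambda$ in decreasing order. Leave $v$ unchanged if $(v,R)$ is hard, or if the $R$-traffic of its guide within $50KR$ is at least $L^4W$. Otherwise set $T_v=R$ and change the guide according to one of two cases.

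*Case 1: the $R$-traffic within $5KR$ is at most $1/L$.* Delete the trips of size at least $R$ from the guide of $v$. Each item that (a) requires for $v$ loses weight at most $1/L$.

*Case 2: this traffic exceeds $1/L$.* Scan all customers in this case from the largest window to the smallest. Make one a *centre* unless an earlier centre within $11KR$ has a window containing its own. Each centre has a local plan, whose core we take to be the centre itself.

Apply Corollary 1 to these local plans, with $\rho=15KR$ and $q=2$. The items are the hard items of scale at most $R/\Lambda$ that have $\delta_y\le\rho$ for some local plan $y$. The resulting plan becomes the guide of every customer in Case 2.

We must check the count in Corollary 1. Fix an item and an old guide. Consider the centres that had this guide, lie within $18KR$ of the item, and have windows containing its window. They are more than $11KR$ apart, so each accounts for its own traffic exceeding $1/L$. All this traffic lies within $50KR$ of the centre with the largest window, and inside that window. There are therefore at most $L^5W$ such centres per old guide, and at most $L^7W\le2^{K-2}$ in all.

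A guide is determined by the scale at which it was created and by its top, so there are at most $L^2$. It is created with weight 2 on the required items and loses at most $1/L$ per scale. This proves (a). Under the hypothesis of (b), the customer was left unchanged at scale $r$ and afterwards, which proves (b). □

For each scale $r$, take a $150Kr$-net of the customers with $T_v\ge\Lambda r$. The corresponding items $(v,r)$ are called *active*. They have two properties.

**(P1)** If $r\le T_v/\Lambda$, some active item $(u,r)$ has $J_u\subseteq J_v$ and $c(u,v)\le150Kr$.

**(P2)** The active items served by a trip of size $B$ have total weight at most $LB$.

Property (P2) holds because an $r$-segment serves at most one active item of scale $r$. For $r=1$, the distances in (P1) and in the definition of service are below $\Lambda$, hence zero. It is therefore enough to visit the active items of scale 1 within their windows.

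An active item $d$ may be *booked* on slot $\sigma$ if
$$\sigma\in J_d,\qquad r_d\le B_\sigma<T_d,\qquad c(d,a_\sigma)\le K^3B_\sigma.$$
Bookings $b(\sigma,d)\ge0$ may be fractional. The *booking load* is the maximum over slots of $W\sum_db(\sigma,d)r_d/B_\sigma$. A booking reserves capacity without providing a route. Section 4.2 turns bookings into routes.

All trips below have their stops within $O(K^2)B_\sigma$ of the anchor. Hence an item may be booked on the slot of any trip that serves it and has size below its top.

### 3.4. Merging the guides

Adding up the guides would multiply the load by a power of $L$. The main step is to merge them at a much smaller cost.

A *block* is an interval of scales. A *system* on a block consists of a set $X$ of hard active items with tops in the block and, for each guide $y$ with top in the block, a plan and a radius $\rho_y$. This plan, again denoted by $y$, uses slots smaller than $T(y)$. It covers every $d\in X$ with $r_d\le T(y)/\Lambda$ and $\delta_y(d)\le\rho_y$. Cores never change, and radii will always lie between $3KT(y)$ and $4KT(y)$.

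**Lemma 5.** *Consider a system whose plans have load at most $\beta$. Let $\Lambda R$ be the smallest scale of its block, and put $U=40KR$. Suppose that slots smaller than $R$ have their stops within $R$ of their anchors. Then we can compute:*

- *a plan $z$, on slots smaller than $R$ that the system uses;*
- *bookings;*
- *a new system, with radii $\rho_y-KU$, that uses only slots of size at least $R$.*

*Every item dropped from $X$ receives total weight at least 1 from $z$ and the bookings. All plans have load at most $K^5\beta$, and the booking load is at most $K^5\beta/L$. Each new stop of a slot is within $O(K^2R)$ of one of its old stops.*

**Proof.** Call a slot *low* if it is smaller than $R$, and *high* otherwise. Let $X^\circ$ contain the items of $X$ of scale below $R$. We seek $z$, bookings $b$, and plans $u_y$ on high slots such that
$$z(d)+b(d)+u_y(d)\ge1\qquad\text{for }d\in X^\circ\text{ with }\delta_y(d)\le\rho_y-KU.\tag{1}$$
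Here each term is the weight given to $d$. We also require $u_y$ to cover the items of $X\setminus X^\circ$ that $y$ had to cover. Dropping the items with $z(d)+b(d)\ge1/2$ and doubling all weights then gives the new system.

Introduce one load for each low slot, and one for each pair consisting of a guide $y$ and a high slot smaller than $T(y)$. Add $L^4$ times the booking load of $d$ to the load of the slot concerned. For a high slot, use the pair formed with the guide of $d$. It suffices to make all these loads $O(K^4\beta)$.

We apply the price principle. Give each load a price $\pi$ per unit length. A trip of weight $x$ and size $B$ costs $x\pi B$, and booking $d$ costs $L^4Wr_d\pi$. Let $\Pi=\beta\sum\pi B$, summed over all loads. We must satisfy the constraints at cost $O(K^4)\Pi$.

*Choosing a mixture of guides.* For $d\in X^\circ$, let $\kappa(d)$ be the least price at which $d$ may be booked, rounded down to a power of 2. Consider the high trips of $y$ whose slot is in $J_d$ and which have a stop within $(K+1-j)U$ of $d$. Let $\theta_j(y,d)$ be the least $\theta$ such that those of price at most $\theta$ have total weight at least $1/4$. Set it to $\infty$ if there is no such $\theta$. With $M=L^7W$, define
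$$g_j(y,d)=\begin{cases}\min\{\theta_j(y,d),\,4L^2M\kappa(d)\}&\text{if }\delta_y(d)\le\rho_y-(K-j)U,\\0&\text{otherwise.}\end{cases}$$

Among items with the same $\kappa$, these numbers have the monotonicity required by Lemma 4. The guide of $d$ contributes at least $\kappa(d)$, since $d$ may be booked on any slot counted for that guide. Also $G_j(d)\le4L^4M\kappa(d)\le2^{K-2}\kappa(d)$. Apply Lemma 4 separately for each value of $\kappa$, obtaining $j=j(d)$ and $\mu_y(d)$.

Each $y$ with $\mu_y(d)>0$ covers $d$. Take one unit of its trips serving $d$ and multiply it by $\mu_y(d)$. Discard the guides with $\mu_y(d)<1/(4L^2)$. In the other guides, discard the high trips of price below $\theta_j(y,d)$. Each deletion loses at most $1/4$, so mass at least $1/2$ remains. We use it in three ways.

*(i) Trips of price at least $M\kappa(d)$.* Book $d$ with this mass on its cheapest slot. By (P2), a trip of weight $x$, price $\pi$ and size $B$ causes a cost of at most
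$$x\cdot LB\cdot L^4W\cdot2\pi/M=2x\pi B/L^2.$$
Over all guides, this is $O(\Pi)$.

*(ii) Low trips of price $\pi<M\kappa(d)$.* Put these trips in $z$. Since $\kappa(d)\le\pi$, a slot meets only $O(K)$ values of $\kappa$. The items that it serves have diameter at most $U$. By Lemma 4, multipliers of total value $O(K^3)$ on the guides supply all this mass. The cost is $O(K^3)\Pi$.

*(iii) High trips of price $\pi$ with $\theta_j(y,d)\le\pi<M\kappa(d)$.* Since $\mu_y(d)\ge1/(4L^2)$, we have
$$G_j(d)\le4L^2\pi<4L^2M\kappa(d).$$
Thus no term of $G_j(d)$ is truncated. Moreover $\mu_y(d)\le\min\{1,\pi/G_j(d)\}$.

We copy segments of these trips into the other guides. Begin with $u_y$ equal to the high part of $y$, and split trips so that all weights are at most 1. For each $R$-segment of a trip of weight $x$ and price $\pi$, group its items of kind (iii) by $j=j(d)$ and $A=2^{\lfloor\log_2G_j(d)\rfloor}$. Activate each group independently with probability $x\min\{1,\pi/A\}$.

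In an activated group, let $e$ have the smallest window. For every $y'$ with $g_j(y',e)>0$, consider the trips of price at most $\theta_j(y',e)$ counted in the definition of that number. They have total weight $E\ge1/4$. Insert the segment as a detour in each of them with probability $1/(4E)$. The detour has length $O(K^2R)$. Finally, cut lengthened trips into pieces of permitted length.

As $\sum_{y'}g_j(y',e)<2A$, the expected cost of a group is $O(K^2Rx\min\{A,\pi\})$. Sum over $j$, over $A\le4L^2\pi$, and over the $B/R$ segments. The result is $O(K^4x\pi B)$ per trip, and $O(K^4)\Pi$ in total.

Suppose that $d$ has mass $m$ of kind (iii). Some group containing $d$ is activated with probability at least $1-e^{-m}\ge m/2$. If (1) concerns $d$ and $y'$, then $\delta_{y'}(e)\le\rho_{y'}-(K-1)U$. Since $j\ge1$, this gives $g_j(y',e)>0$. The receiving trips have their slots in $J_e\subseteq J_d$, so they serve $d$. Hence the expected value of $u_{y'}(d)$ is at least $m/8$.

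Multiplying everything by 16 satisfies (1) in expectation. Averaging polynomially many runs, and repeating if necessary, achieves this within constant factors. Passing to a basic solution keeps the number of trips polynomial. □

**Proposition 2.** *We can compute a plan and bookings, with load and booking load $2^{O(\sqrt{\lambda\log\lambda})}$, such that every active item $d$ receives total weight at least 1 from bookings and from serving trips of size below $T_d$.*

**Proof.** Book each active item $(v,r)$ that is not hard in proportion to the traffic in Proposition 1(b). A segment of weight $x$ receives at most $x/(L^4W)$ from one item, and it is used by at most one item of its scale. Summing over $L$ scales and $L^2$ guides gives booking load at most 1.

For the hard active items, Proposition 1 gives a system on all scales, with radii $4KT(y)$. Put
$$h=\lceil\sqrt{\lambda/\log\lambda}\,\rceil,\qquad m=\lceil L^{1/h}\rceil.$$
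Split the scales recursively into $m$ blocks, to depth $h$, so that the final blocks have $\log_4\Lambda$ scales. Empty blocks are ignored. For each block, restrict the system of its parent and apply Lemma 5. Skip the lemma if the restricted system uses no slot smaller than $R$.

Along a branch, the values of $R$ in successive applications grow by factors of at least $\Lambda$. Earlier displacements of stops therefore total $O(K^2R/\Lambda)$, which verifies the hypothesis of Lemma 5. All stops remain within $O(K^2)B_\sigma$ of their anchors. The radii decrease by at most $40hK^2T(y)/\Lambda$, so they remain above $3KT(y)$.

In a final block, treat each top $T$ separately. Corollary 1, with $R=T$ and $\rho=0$, covers the remaining items of that top.

The system of a block uses only sizes between its value of $R$ and its largest scale. Thus a slot occurs in at most two systems at each depth. It receives at most $2m$ plans $z$ per depth, and $O(\lambda)$ final plans. Loads grow by a factor $K^5$ per depth, and there are at most $hL$ blocks. The total load and booking load are therefore $mK^{O(h)}=2^{O(\sqrt{\lambda\log\lambda})}$. □

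## 4. Rounding algorithm

### 4.1. Sampling

**Proposition 3.** *Suppose that the loads in Proposition 2 are at most $s$, where $1\le s\le L$. With probability at least $0.9$, we can select $O(sK)$ trips per slot and fully book the active items that they do not serve, with booking load $O(s)$.*

**Proof.** Double the bookings of items that are at least half booked. For the other items, draw $M=\Theta(sL)$ trips per slot, choosing each trip with probability equal to its weight divided by $s$. By the Chernoff bound, with high probability every such item is served by $2L$ drawn trips of size below its top. Assign exactly $2L$ of them to the item. Call the largest of their slots its *owner*.

Let $w(\tau,\sigma)$ be the weight of the items owned by $\sigma$ that have an assigned trip in slot $\tau$. By (P2), the drawn trips of any slot serve weight at most $L^4$ times its size. Since an owner is at least as large as the other assigned slots,
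$$\sum_\tau w(\tau,\sigma)\le2L^5B_\sigma,\qquad\sum_\sigma w(\tau,\sigma)/B_\sigma\le L^4.$$
Put $Q=L^9W^2$. Call $\tau$ *influential* for $\sigma$ if $w(\tau,\sigma)\ge B_\sigma/Q$. Every item has either $L$ assigned trips in slots that are not influential for its owner, or $L$ in slots that are. We treat these two kinds in separate rounds, counting only those trips.

In a round, each slot makes $t=\lceil KM/L\rceil$ uniform selections from its drawn trips. An item is missed with probability at most $e^{-K}$. The expected missed weight owned by $\sigma$ is thus at most $e^{-K}L^4B_\sigma$.

For the first kind, the squared effects of the selections on this weight sum to at most $2tL^5B_\sigma^2/Q$. McDiarmid's inequality [12] shows that the weight exceeds $B_\sigma/W$ with probability $e^{-\Omega(L^2)}$. A union bound covers all slots.

For the second kind, Markov's inequality bounds the same probability by $e^{-K}L^4W$. The event depends on at most $2L^5Q$ slots, and each of these is influential for at most $L^4Q$ owners. Since $K=100\lambda$, the local lemma applies. The algorithm of Moser and Tardos [13] finds selections that avoid all these events.

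Book every missed item on its owner. □

### 4.2. Turning bookings into routes

A slot cannot afford to travel separately to every item booked on it. We instead pass unvisited customers along the larger and larger trips supplied by (P1). Either a trip absorbs them, or enough booked weight accumulates to pay for a visit.

**Proposition 4.** *Suppose that each slot has at most $s$ trips, and that the active items they do not serve are fully booked with booking load at most $s$. Then we can compute a solution of stretch $O(K^3s)$.*

**Proof.** For each booked item $d$, keep only a slot size $S_d$ that carries at least $1/L$ of its booking, and rescale. Slot $\sigma$ now carries weight at most $sLB_\sigma/W$.

The items with $r_d\ge S_d/\Lambda$ have fractional count at most $s$ on each slot. By integrality of bipartite flows, they can be served by one-stop trips, at most $\lceil s\rceil$ per slot. Call the remaining booked items *sponsors*. Sponsor $d$ *expires* at scale $S_d/\Lambda$, which exceeds $r_d$ and is at most $T_d/\Lambda$.

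*Bundles.* A *node* of scale $r$ is either an $r$-segment of a trip or a sponsor of scale $r$. Each node holds a *bundle*, consisting of sponsors and a forest that contains *waiting* customers. The forest is rooted at stops of the segment, or at the location of the sponsor. Initially, a sponsor node holds itself. If its scale is 1, its customer waits at the root.

Process the nodes by increasing scale. At a node of scale $r$, remove the sponsors that expire at $r$, together with certain waiting customers specified below. Then pass the bundle on as follows.

- A segment that is not a whole trip passes its bundle to the $4r$-segment containing it.
- A whole trip, or a sponsor node, takes the remaining sponsor with the smallest window, if there is one. By (P1), an active item of scale $4r$ lies within $600Kr$ of it and has a window inside its window. The bundle is *sent* to a stop serving that item, or to the item itself if it is a sponsor. To do this, join the roots along the trip and add an edge to the new root.

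We shall ensure that each customer sent has a window containing that of a sponsor sent with it. Consequently, all windows at a node contain the slot of its trip, or the window of its own sponsor. In particular, they form a chain.

Let $\Delta_r$ bound the distance from a point of a bundle of scale $r$ to its root. Then $\Delta_r\le2\Delta_{r/4}+O(Kr)$, so $\Delta_r=O(Kr)$. Choose $\gamma=O(K)$ so that $\gamma r$ bounds the height of the forest. We also require it to exceed by at least $r$ the length added when a bundle is sent.

For a window $J$, let $w(J)$ be the weight of the bundle's sponsors with windows inside $J$. Let $f(J)$ be the length of the edges lying above waiting customers with windows inside $J$. We maintain the following invariant when a node of scale $r=4^i$ is reached:
$$f(J)\le2i\gamma\,w(J)+ir/L.\tag{2}$$
A bundle that is sent will satisfy the next instance of (2) without the last term. This suffices, since $f$ and $w$ add when bundles merge, and four segments form one segment of the next scale.

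*Expiry.* Let $E(J)$ be the expiring part of $w(J)$, and put $w'=w-E$. Call $J$ *funded* if
$$2L\gamma E(J)>\gamma w'(J)+r/L.$$
Remove all waiting customers whose own window is funded. For unfunded windows, (2) gives
$$f(J)\le(2i+1)\gamma\,w'(J)+(i+1)r/L.\tag{3}$$
After the removal, (3) holds for every $J$. Indeed, $f(J)$ is zero or equals its value at the largest remaining customer window inside $J$.

To serve the removed customers, group the funded windows by $\lfloor\log_2E(J)\rfloor$. There are $O(L)$ groups. Let $J^-$ and $J^+$ be the smallest and largest windows of a group. By (2) and the funding inequality, its customers lie on a tree of length
$$f(J^+)+r=O(L^2\gamma)E(J^-),$$
and $E(J^-)\ge r/(2L^2\gamma)$. They can therefore be covered by $O(L^3)E(J^-)/r$ paths of length at most $r$.

Distribute these paths fractionally among the expiring sponsors with windows inside $J^-$, in proportion to weight. Then distribute them according to the sponsors' bookings. Every receiving slot belongs to all the windows concerned and has size $B=\Lambda r$.

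A sponsor expires only once, and receives $O(L^4)r_d/r$ paths. A slot thus receives $O(L^4\Lambda\cdot sL/W)\le s$ paths in total. Flow integrality gives an integral assignment with at most $\lceil s\rceil$ paths per slot. Each path is within $O(K^3B)$ of the anchor.

*Sending.* Put $\eta=\gamma r$. If $w'(J)\ge r$, one further term $\gamma w'(J)$ pays for both the new edges and the last term of (3). At a sponsor node this covers every relevant $J$, because its own sponsor has weight $r$, has the smallest window and has not expired.

At a whole trip, it remains to handle windows with $w'(J)<r$. These satisfy $f(J)\le3L\eta$. It suffices to remove all their customers or to reduce $f(J)$ by $\eta$.

First let the trip absorb the customers with windows inside the largest $J$ for which $f(J)\le20\eta$. This includes every $J$ with $w'(J)=0$, which ensures the window condition promised above. Group the other windows by $\lfloor\log_2f(J)\rfloor$, using the values before any absorption. There are $O(K)$ groups.

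Consider one group, with extreme windows $J^-\subseteq J^+$. List the customers with windows inside $J^+$ in depth-first order. Cut the list into runs whose root paths span a length between $20\eta$ and $21\eta$, except that the last run may span less. A run shares with all earlier runs at most one root path. Hence there are at most
$$\frac{f(J^+)}{19\eta}+1\le\frac{f(J^+)}{9\eta}$$
runs. Since $f(J^-)\ge f(J^+)/2$, in some run the customers with windows inside $J^-$ span a length of at least $4\eta$.

Let the trip absorb that run. An edge above both this run and another listed customer lies on the root path of the first or last customer of the run. Thus $f(J)$ decreases by at least $2\eta$ for every $J$ in the group. This restores the invariant. The trip grows by $O(K\eta)=O(K^2B)$ in total, and its slot belongs to the window of every absorbed customer.

Every sponsor eventually expires, and no customer is sent without a sponsor. All waiting customers are therefore served. Each slot performs $O(s)$ trips and paths, each costing $O(K^3B_\sigma)$ including travel from its anchor. □

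**Proof of Theorems 1 and 2.** Apply Lemma 3 and Propositions 1–4 in order. The load in Proposition 2 is at most $L$, as Proposition 3 requires. The remaining steps multiply it by $O(K^4)$. All steps run in expected polynomial time, so stopping after a polynomial time bound leaves success probability at least $1/2$. This proves Theorem 2. Lemmas 1 and 2 then give Theorem 1, after repeating each of the $O(1)$ families a constant number of times. □

## 5. Asymmetric travel times

The model of [1] allows asymmetric travel times. Theorem 1 does not extend to them.

**Proposition 5.** *Fix $\delta>0$. For asymmetric travel times satisfying the triangle inequality, it is NP-hard to distinguish instances feasible at speed 1 from instances infeasible at speed $n^{1-\delta}$. This holds with nested windows and polynomially bounded data.*

**Proof.** Take a 3-SAT formula with three distinct variables per clause, and an integer $s$. Create a directed path $p_0,p_1,\dots$ with unit arcs, where $p_0$ is the depot and $p_t$ has window $[t,t]$. Designate arcs more than $2s$ apart as *gates*, one per variable and two per clause. Add one customer per literal occurrence, whose window is the whole horizon.

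Across the gate of a variable, add two paths, one through its positive occurrences and one through its negative occurrences. Across each gate of a clause, add three paths, each through one of its occurrences. New arcs entering the main path have length 1, and the other new arcs have length 0. Travel times are shortest-path distances, truncated at $s+1$.

Given a satisfying assignment, serve the true occurrences at the variable gates. At most two occurrences remain in each clause, and its gates serve them.

Conversely, at speed $s$ the vehicle moves from $p_t$ to $p_{t+1}$ along a walk of length at most $s$. By the spacing of the gates, this walk can serve occurrences only if $(p_t,p_{t+1})$ is a gate, and it leaves the main path only once. Arcs between occurrences preserve the literal. A variable gate therefore serves one of its two literals, and a clause gate serves at most one occurrence. Each clause must have an occurrence served at a variable gate, so the formula is satisfiable.

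The number of customers is $O(s)$ times the size of the formula. Taking $s$ to be a large fixed power of that size gives $s\ge n^{1-\delta}$. □

## 6. Conclusions

For symmetric metric travel times, a speed of $(\log nH)^{o(1)}$ is enough to recover feasibility in randomized polynomial time. The windows are met exactly when they are nested, and within any fixed relative tolerance otherwise. The algorithm overcomes the gap of the natural relaxation by detecting where long periods of travel are indispensable and merging the resulting local plans. No comparable guarantee is possible for asymmetric travel times unless P = NP.

Three questions remain open here: meeting arbitrary windows exactly at such a speed, removing the dependence on $H$, and bounding the cumulative objective at the same time. We do not claim that the speed obtained is optimal.

## Appendix. Proof of Lemma 2

We use the standard pair of shifted dyadic systems. For $\alpha\in\{0,1/3\}$, let
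$$\mathcal G_j^\alpha=2^j\big(\mathbb Z+(-1)^j\alpha\big).$$
Then $\mathcal G_{j+1}^\alpha\subset\mathcal G_j^\alpha$, and the two grids of level $j$ are at distance $2^j/3$.

Windows of length zero are left unchanged. For a window of length $\ell>0$, choose $j$ with $3\ell<2^j\le6\ell$. The window lies in a cell of $\mathcal G_j^\alpha$ for some $\alpha$. Fix an integer $q\ge1$ with $2^q\ge6/\varepsilon$, and round the ends of the window outward to $\mathcal G_{j-q}^\alpha$. Each end moves by at most $\varepsilon\ell$.

Colour the window by $\alpha$, by $j\bmod q$, and by the relative positions of its new ends in the cell. There are $O(1)$ colours. Two windows of the same colour and level are equal or lie in different cells. If their levels differ, the shorter lies in a cell of the grid to which the longer was rounded. Each colour class is therefore nested. Multiplication by $3\cdot2^q$ restores integrality. □
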